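# A Short Proof of a PTAS for Minimum Sum of Diameters Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Minimum Sum of Diameters (MSD) problem, $n$ points must be divided into at most $k$ clusters of smallest total diameter. Behsaz and Salavatipour proved that in the Euclidean plane, with $k$ part of the input, a $(1+\epsilon)$-approximate solution can be found in time $n^{O(1/\epsilon)}$. We give a short, self-contained proof of this theorem, with the better running time $n^{O(1/\sqrt{\epsilon})}$. We measure diameters along a fixed set of directions. The modified problem is then solved exactly by straight cuts that never pass through a cluster. The same dynamic program also shortens the exact algorithm of Behsaz and Salavatipour for the Minimum Sum of Radii (MSR) problem in unweighted graphs without singleton clusters.

## 1 Introduction

A clustering algorithm divides a set of objects into groups of similar objects. If it is judged only by its widest group, as in the $k$-center problem, it may break up a natural group to make the widths even. Adding up the widths of all groups counters this tendency [13], and gives the two problems studied here.

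Let $(V,d)$ be a metric on $n$ points. A *cluster* is a nonempty set $C\subseteq V$, and we write
$$\operatorname{diam}(C)=\max_{x,y\in C}d(x,y),\qquad \operatorname{rad}(C)=\min_{x\in C}\max_{y\in C}d(x,y).$$
Given $k$, the MSD problem asks for a partition of $V$ into at most $k$ clusters with the least sum of diameters. The MSR problem asks the same for radii. In *Euclidean MSD*, $V\subset\mathbb R^2$ and $d(x,y)=\|x-y\|$.

### 1.1 Related Work

In general metrics, approximating MSD within a factor below 2 is NP-hard [7]. Feng *et al.* [8] recently achieved the factor 2. In the plane, Capoyleas *et al.* [5] solved MSD exactly for fixed $k$, and Doddi *et al.* [7] asked about variable $k$.

Behsaz and Salavatipour [4] gave the first polynomial time approximation scheme (PTAS) for that case, by adapting the Euclidean MSR algorithm of Gibson *et al.* [9]. Their separating lines may cross optimal clusters, and most of their proof deals with these crossings. It needs balanced rectangles, a separator lemma, a packing lemma, a bound on the spacing of nested separators, and an approximation of clusters by polygons with few sides. Each subproblem remembers up to 83 such polygons. Banerjee *et al.* [3] later obtained a PTAS for all metrics of bounded doubling dimension, through a refined construction of hierarchical probabilistic partitions. Their exponent of $n$ does not depend on $\epsilon$, so their scheme is asymptotically faster than ours.

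The work closest to our proof concerns small $k$. It uses a *gap argument*: if a clustering is cheaper than a single cluster, then a suitable projection of its clusters leaves a gap, where the instance can be split. This idea is related to the circle covering theorem of Goodman and Goodman [10]. Abrahamsen *et al.* [1] used it for covering by two or three disks. Grandoni, Gupta and Yadav [11] used it for metric MSD, obtaining a randomized approximation scheme with running time $(O(1/\epsilon))^k n^{O(1)}$ and an exact algorithm with running time $n^{k+O(1)}$. The latter already simplifies the result of [4] for constant $k$. Da Fonseca and Gerard [6] applied the argument to covering by a fixed number of balls or axis-parallel squares. Their argument for squares [6, Remark 8] is the two-direction case of our Lemma 3. None of these time bounds is polynomial for variable $k$.

We also use the standard fact that $O(1/\sqrt\epsilon)$ directions suffice to approximate distances in the plane; see Agarwal *et al.* [2].

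### 1.2 Our Results

Our main contribution is a new proof of the PTAS of Behsaz and Salavatipour [4, Theorem 3], in the following stronger form. (For $\epsilon>1$, apply it with $\epsilon=1$.)

**Theorem 1** *There is a deterministic algorithm that, given $n$ points in $\mathbb R^2$, an integer $k\ge 1$ and $0<\epsilon\le1$, computes a $(1+\epsilon)$-approximate MSD solution in time $n^{O(1/\sqrt\epsilon)}$.*

The idea is to change the objective before applying the gap argument. For the Euclidean diameter, each subproblem dictates its own cutting direction, and there is no evident polynomial bound on the number of subproblems. We instead charge a cluster its largest extent in one of $O(1/\sqrt\epsilon)$ fixed directions. Every cut is then perpendicular to one of these directions. However deep the recursion goes, a subproblem is described by one interval per direction. No cluster is ever crossed, so none of the tools of [4] listed above is needed. The gap argument and the discretization are both known. To our knowledge, it has not been observed that together they remove the exponential dependence on $k$.

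The same dynamic program gives the other exact algorithm of that paper [4, Theorem 1].

**Theorem 2** *In the shortest-path metric of an unweighted graph, MSR with the requirement that every cluster has at least two points can be solved exactly in polynomial time.*

Here our gain is more modest. We keep, and reprove, the structural lemma of [4], which Heggernes and Lokshtanov [12] had earlier found for broadcast domination, the version with no bound on $k$. We simplify the algorithm: paths, cycles and disconnected graphs no longer need separate procedures.

Section 2 describes the dynamic program. Section 3 proves Theorem 1, and Section 4, which is independent of it, proves Theorem 2. We close with some remarks in Section 5. No proof relies on a cited result.

## 2 Preliminaries

We assume $n\ge2$ and $k\le n$, and count arithmetic operations and comparisons as single steps. For a function $c$ on clusters and a set $\mathcal C$ of clusters, we write $c(\mathcal C)=\sum_{C\in\mathcal C}c(C)$.

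The algorithm below either keeps a set whole or splits it in two, always staying inside a given family $\mathcal F$.

---

**Algorithm 1** Split$(\mathcal F,c,k)$

**Input:** A family $\mathcal F$ of clusters with $V\in\mathcal F$, a cost $c(S)\in[0,\infty]$ for each $S\in\mathcal F$, and an integer $k$

**Output:** A partition of $V$ into at most $k$ clusters

1. **for all** $S\in\mathcal F$, in order of increasing size, and all $1\le j\le k$ **do**
2. &emsp; Let $P[S,j]$ be the cheapest among $\{S\}$ and all unions $P[A,i]\cup P[B,j-i]$, where $A,B\in\mathcal F$ partition $S$ and $1\le i<j$.
3. **return** $P[V,k]$.

---

The sets $A$ and $B$ in Step 2 are smaller than $S$, so their entries are already known. By induction, $P[S,j]$ is a partition of $S$ into at most $j$ members of $\mathcal F$. There are $k|\mathcal F|$ entries, each with at most $k|\mathcal F|^2$ candidates, so the running time is $(n|\mathcal F|)^{O(1)}$.

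Let $T(S,j)=c(P[S,j])$. For all $A,B,i$ as in Step 2,
$$T(S,j)\le c(S)\qquad\text{and}\qquad T(S,j)\le T(A,i)+T(B,j-i).\tag{1}$$

## 3 A PTAS for Euclidean MSD

Let $m=\lceil 1/\sqrt\epsilon\,\rceil$, and let $U$ consist of the $2m+1$ unit vectors
$$\left(\frac{1-s^2}{1+s^2},\ \frac{2s}{1+s^2}\right),\qquad s\in\left\{\frac im: i=-m,\dots,m\right\}.$$
We choose these vectors because they are rational. Their angles with the horizontal axis are $2\arctan s$, which run from $-\pi/2$ to $\pi/2$ in steps of at most $2/m$.

**Definition 1** For a cluster $S$ and $u\in U$, let $I_u(S)$ be the smallest closed interval containing $\{\langle u,x\rangle:x\in S\}$. The *extent* of $S$ is $w(S)=\max_{u\in U}|I_u(S)|$, where $|I|$ is the length of $I$.

**Lemma 1** *Every cluster $S$ satisfies $w(S)\le\operatorname{diam}(S)\le(1+\epsilon)\,w(S)$.*

**Proof.** The first inequality holds because projections do not increase distances. For the second, take distinct $x,y\in S$. One of $x-y$ and $y-x$ makes an angle of at most $1/m$ with some $u\in U$. Hence $w(S)\ge\cos(1/m)\,\|x-y\|$. Finally, since $\epsilon\le1$,
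$$\cos(1/m)\ge1-\frac1{2m^2}\ge1-\frac\epsilon2\ge\frac1{1+\epsilon}.\qquad\blacksquare$$

**Definition 2** A *cell* is a nonempty set of the form $\{x\in V:\langle u,x\rangle\in J_u\text{ for all }u\in U\}$, where each $J_u\subseteq\mathbb R$ is an interval. In particular, $V$ is a cell.

**Lemma 2** *There are at most $n^{2|U|}$ cells, and they can be listed with their extents in time $n^{O(|U|)}$.*

**Proof.** Shrinking each $J_u$ to $I_u(S)$ does not change a cell $S$. So it suffices to try, for each $u$, the at most $n^2$ closed intervals whose endpoints are projections of points of $V$. ■

We run Algorithm 1 with $\mathcal F$ the family of cells and $c=w$. The next lemma shows that it minimizes the total extent over *all* partitions, whether or not their clusters are cells.

**Lemma 3** *If $S$ is a cell and $\mathcal C$ is any partition of $S$ into at most $j\le k$ clusters, then $T(S,j)\le w(\mathcal C)$.*

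**Proof.** We use induction on $j$. If $w(S)\le w(\mathcal C)$, which is always so when $j=1$, the claim follows from the first inequality in (1).

Otherwise, choose $u\in U$ with $|I_u(S)|=w(S)$. Then
$$\sum_{C\in\mathcal C}|I_u(C)|\le w(\mathcal C)<|I_u(S)|,$$
so some $t\in I_u(S)$ lies in none of the intervals $I_u(C)$. Let
$$A=\{x\in S:\langle u,x\rangle<t\},\qquad B=\{x\in S:\langle u,x\rangle>t\}.$$
By the choice of $t$, each cluster of $\mathcal C$ lies entirely in $A$ or entirely in $B$. The endpoints of $I_u(S)$ are projections of points of $S$, so $t$ lies strictly between them. Thus $A$ and $B$ are nonempty. They are cells, since each arises from $S$ by shortening $J_u$.

So $\mathcal C$ consists of a partition $\mathcal C_A$ of $A$ into $i$ clusters, for some $1\le i<j$, and a partition $\mathcal C_B$ of $B$ into at most $j-i$ clusters. By (1) and the induction hypothesis,
$$T(S,j)\le T(A,i)+T(B,j-i)\le w(\mathcal C_A)+w(\mathcal C_B)=w(\mathcal C).\qquad\blacksquare$$

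**Proof of Theorem 1.** Let $\mathcal C=P[V,k]$ be the output, and let $\mathcal C^*$ be an optimal MSD solution. By Lemmas 1 and 3,
$$\sum_{C\in\mathcal C}\operatorname{diam}(C)\le(1+\epsilon)\,w(\mathcal C)\le(1+\epsilon)\,w(\mathcal C^*)\le(1+\epsilon)\sum_{C\in\mathcal C^*}\operatorname{diam}(C).$$
By Lemma 2, the running time is $n^{O(|U|)}=n^{O(1/\sqrt\epsilon)}$. ■

**Remark 1** Every cost in the table is a sum of at most $n$ numbers $\langle u,x-y\rangle$. For rational input, all numbers therefore have polynomial bit length, and no sums of square roots are compared.

**Remark 2** Lemmas 2 and 3 hold for any finite set $U$ of vectors in any dimension. In $\mathbb R^D$, with $D$ fixed, let $U$ be a $\sqrt\epsilon$-net of the unit sphere of size $O(\epsilon^{-(D-1)/2})$. For every unit vector $z$, some $u\in U$ has $\langle u,z\rangle=1-\|u-z\|^2/2\ge1-\epsilon/2$, so Lemma 1 holds as well. The same proof thus gives a PTAS in every fixed dimension, an extension anticipated in [4, Remark 3] and also covered by [3].

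## 4 MSR in Unweighted Graphs without Singletons

Now let $d$ be the shortest-path distance in an unweighted graph $G=(V,E)$, with $d=\infty$ between components. A *ball* is a set $B(v,r)=\{x:d(v,x)\le r\}$ with a specified center $v$ and integer radius $r\ge1$. Every ball induces a connected subgraph, and at most $n^2$ distinct sets are balls. Two disjoint balls are *adjacent* if an edge joins them.

Call a cover of $V$ by at most $k$ balls *canonical* if it has the least total radius and, subject to that, the fewest balls. In such a cover, no group of two or more balls fits in a single ball whose radius is at most their total radius.

**Lemma 4** ([4, 12]) *The balls of a canonical cover are pairwise disjoint, and each is adjacent to at most two others.*

**Proof.** If $d(x,y)\le a+b$ for integers $a,b\ge0$, then some vertex $z$ on a shortest path from $x$ to $y$ has $d(z,x)\le a$ and $d(z,y)\le b$. We use this twice.

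Suppose $B(v_1,r_1)$ and $B(v_2,r_2)$ meet. Then $d(v_1,v_2)\le r_1+r_2$, so some $z$ has $d(z,v_1)\le r_2$ and $d(z,v_2)\le r_1$. Both balls lie in $B(z,r_1+r_2)$, a contradiction.

Suppose $B(v,r)$ is adjacent to three balls $B(v_i,r_i)$ with $r_1\ge r_2\ge r_3$. Then $d(v,v_i)\le r+r_i+1$ for each $i$, so some $z$ has $d(z,v)\le r_1-r_2$ and $d(z,v_1)\le r+r_2+1$. Put $R=r+r_1+r_2+1$. Then $B(z,R)$ contains $B(v,r)$ and $B(v_1,r_1)$. It also contains the other two balls, since for $i=2,3$,
$$d(z,v_i)+r_i\le(r_1-r_2)+r+2r_i+1\le R.$$
As $r_3\ge1$, we have $R\le r+r_1+r_2+r_3$, again a contradiction. ■

**Proof of Theorem 2.** Let $H_1,\dots,H_p$ be the vertex sets of the components of $G$. Let $\mathcal F$ contain the *prefixes* $H_1\cup\dots\cup H_i$ for $1\le i\le p$, and the vertex sets of all components of all graphs $G-(X\cup Y)$, where each of $X,Y$ is a ball or empty. Then $|\mathcal F|=O(n^5)$. Put $c(S)=\operatorname{rad}(S)$ if $|S|\ge2$, and $c(S)=\infty$ otherwise. Algorithm 1 runs in polynomial time, and its output is feasible whenever its cost is finite.

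It remains to show $T(V,k)\le\mathrm{OPT}$ when the optimal value OPT is finite. In that case $G$ has no isolated vertex, so $c(B(v,r))\le r$ for every ball. Enclosing each optimal cluster in a ball shows that there is a canonical cover of total radius at most OPT. By Lemma 4, its balls partition each $H_i$ and form a path or a cycle there.

Call a union of consecutive balls of such a path or cycle a *run*. A run is connected, and edges leave it to at most two other balls. Deleting those balls makes it a component, so every run belongs to $\mathcal F$.

Call a set *good* if it is a run or a prefix. Each $H_i$ is a run, so every good set made of two or more balls can be partitioned into two good sets. Induction on $q$, using (1), now shows that if a good set $S$ is made of $q\le j\le k$ balls, then $T(S,j)$ is at most their total radius. Taking $S=V$ and $j=k$ gives $T(V,k)\le\mathrm{OPT}$. ■

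## 5 Concluding Remarks

The only loss in our PTAS is the replacement of diameter by extent in Lemma 1. For $U=\{(1,0),(0,1)\}$ the extent is the $L_\infty$ diameter, and for $U=\{(1,1),(1,-1)\}$ it is the $L_1$ diameter. Lemmas 2 and 3 therefore solve planar MSD exactly in polynomial time in these two norms.

For the Euclidean norm, no fixed finite set of directions gives all distances exactly. Our proof does not settle the question of Doddi *et al.* [7] of whether Euclidean MSD has an exact polynomial time algorithm for variable $k$.

## References

[1] Mikkel Abrahamsen, Sarita de Berg, Lucas Meijer, André Nusser, and Leonidas Theocharous. Clustering with few disks to minimize the sum of radii. In *Symposium on Computational Geometry (SoCG)*, 2024. arXiv:2312.08803.

[2] Pankaj K. Agarwal, Jiří Matoušek, and Subhash Suri. Farthest neighbors, maximum spanning trees and related problems in higher dimensions. *Computational Geometry*, 1(4):189–201, 1992.

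[3] Sandip Banerjee, Yair Bartal, Lee-Ad Gottlieb, and Alon Hovav. Novel properties of hierarchical probabilistic partitions and their algorithmic applications. In *IEEE Symposium on Foundations of Computer Science (FOCS)*, 2024.

[4] Babak Behsaz and Mohammad R. Salavatipour. On minimum sum of radii and diameters clustering. *Algorithmica*, 73(1):143–165, 2015. Numbering follows the manuscript of February 21, 2014.

[5] Vasilis Capoyleas, Günter Rote, and Gerhard Woeginger. Geometric clusterings. *Journal of Algorithms*, 12(2):341–356, 1991.

[6] Guilherme D. da Fonseca and Yan Gerard. Faster sum-of-radii clustering with few balls. arXiv:2612.01186, 2026.

[7] Srinivas Doddi, Madhav V. Marathe, S. S. Ravi, David Scot Taylor, and Peter Widmayer. Approximation algorithms for clustering to minimize the sum of diameters. *Nordic Journal of Computing*, 7(3):185–203, 2000.

[8] Hao Feng, Xiyu Jin, Chenglin Fan, Zhize Li, Junyu Huang, and Qilong Feng. Minimum sum of radii with outliers: A deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ time. arXiv:2612.42237.

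[9] Matt Gibson, Gaurav Kanade, Erik Krohn, Imran A. Pirwani, and Kasturi Varadarajan. On clustering to minimize the sum of radii. *SIAM Journal on Computing*, 41(1):47–60, 2012.

[10] A. W. Goodman and R. E. Goodman. A circle covering theorem. *American Mathematical Monthly*, 52(9):494–498, 1945.

[11] Fabrizio Grandoni, Anupam Gupta, and Jatin Yadav. FPT approximation schemes for min-sum radii and min-sum diameters clustering. arXiv:2605.10895, 2026.

[12] Pinar Heggernes and Daniel Lokshtanov. Optimal broadcast domination in polynomial time. *Discrete Mathematics*, 306(24):3267–3280, 2006.

[13] Pierre Hansen and Brigitte Jaumard. Minimum sum of diameters clustering. *Journal of Classification*, 4(2):215–226, 1987.
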